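# A Short Proof of Condensation Identifiability for Linear Non-Gaussian Causal Models with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of a linear non-Gaussian causal model with cycles need not determine its graph, but it does determine the condensation: the strongly connected components and the edges between them. Existing proofs at this generality quote the identifiability theorem of independent component analysis (ICA), and then analyze how the graph changes when its equations are permuted. We replace that analysis by one chain of set inclusions whose two ends have the same size. We also prove the required ICA theorem directly, from a four-term identity for characteristic functions. The resulting proof is self-contained, uses neither the Darmois–Skitovich theorem nor those of Marcinkiewicz and Cramér, and assumes no moments, stability, faithfulness or disjointness of cycles.

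## 1 Introduction

Independent non-Gaussian noise makes the graph of a linear acyclic structural causal model (SCM) identifiable from observational data (Shimizu et al., 2006). With feedback, the distribution still determines the structural equations up to scale, but it may not determine which equation belongs to which variable (Lacerda et al., 2008). Different assignments can give different graphs. Madaleno et al. (2026, Theorem 1) show that all these graphs share their strongly connected components (SCCs) and their condensation, an invariance obtained earlier by Sharifian et al. (2025).

This note gives a simpler proof of that theorem. The idea is to start from sets of variables that contain all their own parents. If such a set has $k$ variables, then its $k$ equations mention no other variable. Any reassignment must therefore give these $k$ equations back to these $k$ variables, and the set again contains all its own parents.

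**Contributions.** The theorem is known, and our contribution is to simplify both halves of its proof.

- **Condensation identifiability by counting (§4.3).** A single displayed line shows that equivalent models have the same ancestral sets and that the reassignment fixes each of them. The SCCs and the edges between them are then read off from the definitions.
- **An elementary proof of the ICA step (§4.2, Appendix A).** Earlier proofs of the theorem cite this step. We derive it by showing that a source shared by two independent mixtures has a log-characteristic function with constant second differences.

We compare with earlier arguments in §2, fix the model in §3, prove the theorem in §4, and discuss its scope in §5.

## 2 Related Work

**Condensation identifiability** has been proved in three ways.

- Sharifian et al. (2025, Theorem 4.4 and Corollary 4.5) start from ICA, connect equivalent graphs by a sequence of cycle reversions, and show that each reversion preserves the SCCs.
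- Madaleno et al. (2026, Lemma 2) start from ICA and construct the permuted graph. They sum ranks in a linear extension to show that the permutation preserves each SCC. They then exclude merging by projecting closed walks, exclude splitting by an argument on a source block, and match the edges between components.
- Oh et al. (2026), building on Kawahara et al. (2010), characterize ancestral sets by independence of regression residuals and recover the SCCs and their parents recursively. They use the Darmois–Skitovich theorem and a rank argument. They also assume finite variances and invertibility of every principal submatrix of $I-B$.

Our proof needs no cycle decomposition, ordering of components, recursion or regression.

**Causal ordering and block triangular forms** are the origin of the counting idea. Systems of $k$ equations in $k$ unknowns are the self-contained subsets of Simon (1953). The graph-theoretic half of the theorem is a form of the classical fact that the decomposition of Dulmage and Mendelsohn (1958) does not depend on the chosen perfect matching; see Pothen and Fan (1990) and, in causal language, Blom et al. (2021). We borrow this viewpoint but invoke none of these results.

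**ICA identifiability** (Comon, 1994; Eriksson and Koivunen, 2004) is usually deduced from the Darmois–Skitovich theorem or a relative of it. The self-contained account of Forré (2026), which also covers non-square mixtures, uses iterated differences, Fréchet's functional equation and Marcinkiewicz's theorem. The closest precedent for our argument is Theis (2004), who treats the square case directly through the Hessian of the log-density or log-characteristic function. That requires second derivatives, which need not exist here. Our identity (4) is a derivative-free version of his criterion. It leads to the functional equation familiar from the characterization of the Gaussian law by Kac (1939) and Bernstein (1941).

## 3 Background

### 3.1 Condensations

Let $G$ be a directed graph on $V=\{1,\dots,d\}$. A vertex $u$ is an *ancestor* of $v$ if there is a directed path from $u$ to $v$, possibly of length zero. Two vertices share an SCC if each is an ancestor of the other. The *condensation* $G^{\mathrm{sc}}$ has the SCCs as vertices. For distinct SCCs it has an edge $\pi'\to\pi$ when some vertex of $\pi'$ is a parent of some vertex of $\pi$.

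### 3.2 Linear models with cycles

We consider models

$$X=BX+\varepsilon,\qquad W:=I-B\ \text{ invertible}, \tag{1}$$

where $B\in\mathbb R^{d\times d}$ has zero diagonal and $\varepsilon_1,\dots,\varepsilon_d$ are mutually independent and nonconstant. In particular, there are no latent confounders. The graph of the model has an edge $u\to v$ exactly when $B_{vu}\ne0$.

The zero diagonal and the nonconstant noises are the standard conventions, implicit in Madaleno et al. (2026). Their proof uses $W_{vv}=1$, and the ICA theorem it cites concerns nonconstant sources. Constants do have to be excluded: if $X_1=0$ and $X_2=bX_1+\varepsilon_2$, the distribution does not depend on $b$.

## 4 Identifying the Condensation

### 4.1 Ancestral sets

**Definition 1 (family, ancestral set).** The *family* $F(S)$ of a set $S\subseteq V$ consists of the vertices of $S$ and all their parents. The set $S$ is *ancestral* if $F(S)=S$.

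In model (1), $F(S)$ is the union of the supports of the rows of $W$ indexed by $S$. It is thus the set of variables that occur in the equations of $S$.

**Proposition 1 (Families describe the condensation).** *In any directed graph:*

*(a) two vertices share an SCC if and only if they belong to the same ancestral sets;*

*(b) for distinct SCCs, $\pi'\to\pi$ is an edge of $G^{\mathrm{sc}}$ if and only if $\pi'$ meets $F(\pi)$.*

*Proof.* The ancestors of $v$ form the smallest ancestral set containing $v$. So $u$ is an ancestor of $v$ exactly when every ancestral set containing $v$ contains $u$, which gives (a). Part (b) restates the definition. ∎

**Example 1 (Lacerda et al., 2008).** Take the cycle $2\to3\to4\to2$ together with the edges $1\to2$ and $2\to5$. The five equations have supports

$$\{1\},\quad\{1,2,4\},\quad\{2,3\},\quad\{3,4\},\quad\{2,5\}.$$

Solving the middle three for $X_4,X_2,X_3$, respectively, reverses the cycle and replaces $1\to2$ by $1\to4$. In both graphs the ancestral sets are $\varnothing$, $\{1\}$, $\{1,2,3,4\}$ and $V$, and the condensation is $\{1\}\to\{2,3,4\}\to\{5\}$.

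### 4.2 Recovering the equations

**Lemma 1 (ICA identifiability).** *Let $\varepsilon\in\mathbb R^d$ have mutually independent nonconstant components, at most one of them Gaussian. If $M\in\mathbb R^{d\times d}$ is invertible and $M\varepsilon$ has mutually independent components, then $M$ has exactly one nonzero entry in each row and each column.*

*Proof sketch.* If two rows of $M$ are both nonzero in column $j$, independence forces the log-characteristic function of $\varepsilon_j$ to have constant second differences, so $\varepsilon_j$ is Gaussian. The two rows then share no other column, and the same identity forces $\varepsilon_j$ to have variance zero, a contradiction. Appendix A gives the full proof. ∎

### 4.3 The counting argument

**Theorem 1 (Condensation identifiability).** *Let $G_1,G_2$ be the graphs of two models of the form (1), each with at most one Gaussian noise component. If the models induce the same distribution of $X$, then $G_1^{\mathrm{sc}}=G_2^{\mathrm{sc}}$: the SCC partitions agree, and so do the edges between SCCs.*

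*Proof.* Use subscripts $1,2$ for the two models, and let $X$ have their common distribution. Then $W_1X$ and $W_2X$ are distributed as the two noise vectors, so Lemma 1 applies to $\varepsilon=W_1X$ and $M=W_2W_1^{-1}$. It gives a permutation $\sigma$ of $V$ such that row $\sigma(v)$ of $W_2$ is a nonzero multiple of row $v$ of $W_1$. Hence

$$F_2(\sigma(S))=F_1(S)\qquad\text{for every }S\subseteq V. \tag{2}$$

If $S$ is ancestral in $G_1$, then

$$\sigma(S)\ \subseteq\ F_2(\sigma(S))\ =\ F_1(S)\ =\ S. \tag{3}$$

The two ends have the same size, so equality holds throughout. Thus $\sigma(S)=S$, and $S$ is ancestral in $G_2$. Exchanging the two models, we see that $G_1$ and $G_2$ have the same ancestral sets, and $\sigma$ maps each onto itself.

By Proposition 1(a), the graphs have the same SCCs, and $v$ and $\sigma(v)$ always share an SCC. So every SCC $\pi$ satisfies $\sigma(\pi)=\pi$, and (2) gives $F_2(\pi)=F_1(\pi)$. By Proposition 1(b), the condensations have the same edges. ∎

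The equality $F_2(\pi)=F_1(\pi)$ says slightly more than the theorem does.

**Corollary 1.** *Under the assumptions of Theorem 1, each SCC $\pi$ has the same set $F(\pi)\setminus\pi$ of external parent variables in both models.*

This can also be extracted from the proof of Madaleno et al. (2026), and Oh et al. (2026) obtain it under their additional assumptions.

## 5 Discussion

Granting ICA identifiability, as the earlier proofs at this generality do, Theorem 1 reduces to the count in (3). With Appendix A included, the only probabilistic tools are the basic properties of characteristic functions: they are continuous, they factor under independence, and they determine the distribution.

**Limitations.** The argument concerns the population distribution and gives no finite-sample guarantee. The proof of Lemma 1 uses mutual independence and the invertibility of a square matrix. It does not reprove the general Darmois–Skitovich theorem.

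**Open directions.** Linearity and non-Gaussianity serve only to establish (2). Any model class in which the variable sets of the equations are identifiable up to permutation therefore has an identifiable condensation. It would be useful to know which nonlinear cyclic models have this property.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

We first solve the Kac–Bernstein equation in the form that we need.

**Lemma 2 (Constant second differences).** *Let $\varphi$ be the characteristic function of a nonconstant real random variable $Z$, and let $\delta>0$. Suppose that for each $h\in(0,\delta)$ there is a number $c(h)\ne0$ with*

$$\varphi(x+h)\,\varphi(x-h)=c(h)\,\varphi(x)^2\qquad\text{for all }x\in\mathbb R.$$

*Then $Z$ is Gaussian.*

*Proof.* If $\varphi(x)\ne0$, the equation shows that $\varphi$ has no zero in $(x-\delta,x+\delta)$. Since $\varphi(0)=1$, it has no zero at all. We can therefore write $\varphi=e^{\psi}$, with $\psi:\mathbb R\to\mathbb C$ continuous and $\psi(0)=0$.

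Fix $h\in(0,\delta)$. The second difference $\psi(x+h)-2\psi(x)+\psi(x-h)$ is continuous in $x$ and its exponential is $c(h)$, so it is constant. Hence $\psi$ agrees on the grid $h\mathbb Z$ with a polynomial of degree at most two. The polynomials obtained for $h,h/2,h/4,\dots$ agree on $h\mathbb Z$, so they coincide. By continuity, $\psi(x)=\alpha x+\beta x^2$ on all of $\mathbb R$.

Finally, $\varphi(-x)=\overline{\varphi(x)}$ makes $\alpha$ imaginary and $\beta$ real, and $|\varphi|\le1$ gives $\beta\le0$. Thus $\varphi$ is a Gaussian characteristic function. ∎

*Proof of Lemma 1.* Let $\varphi_k$ be the characteristic function of $\varepsilon_k$. For row vectors $s\in\mathbb R^d$, put

$$f(s)=\mathbb E\,e^{\mathrm i s\varepsilon}=\prod_k\varphi_k(s_k).$$

If $p$ and $q$ are multiples of two different rows of $M$, then

$$f(s+p)\,f(s+q)=f(s)\,f(s+p+q)\qquad\text{for all }s. \tag{4}$$

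To see this, use invertibility to write $s=tM$. Since $M\varepsilon$ has independent components, $f(tM)$ is a product with one factor for each coordinate of $t$. Adding $p$ to $s$ shifts one coordinate of $t$, and adding $q$ shifts another. The two sides of (4) therefore consist of the same factors.

Suppose that two rows of $M$ are both nonzero in column $j$. For $h>0$, choose their multiples $p,q$ so that $p_j=h$ and $q_j=-h$. Take $s_j=x$ and $s_k=0$ for $k\ne j$. Then (4) reads

$$\varphi_j(x+h)\,\varphi_j(x-h)\prod_{k\ne j}\varphi_k(p_k)\,\varphi_k(q_k)\;=\;\varphi_j(x)^2\prod_{k\ne j}\varphi_k(p_k+q_k). \tag{5}$$

The two products over $k\ne j$ do not depend on $x$. They tend to $1$ as $h\to0$, so they are nonzero for small $h$. By Lemma 2, $\varepsilon_j$ is Gaussian.

This applies to every column in which both rows are nonzero. As at most one component is Gaussian, $j$ is the only such column. So for each $k\ne j$ we have $p_k=0$ or $q_k=0$, and the two products in (5) are equal. Cancelling them and setting $x=0$ gives $|\varphi_j(h)|^2=1$ for small $h>0$, which is impossible for a nonconstant Gaussian.

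The rows of $M$ therefore have pairwise disjoint supports. These are $d$ nonempty subsets of a set of size $d$, so they are its $d$ singletons. ∎
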